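# Convex Losses for AOA-based Localization in Gaussian Noise: Consistency and a Sharp Efficiency Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Maximum likelihood localization from angle of arrival (AOA) measurements is non-convex, while pseudolinear least squares is convex but biased. We ask whether minimizing a sum of convex losses, one per measurement, can be consistent and efficient. We assume Gaussian angle noise and a source in a convex region separated from the sensors, and we require consistency to survive small changes in the deployment.

We first determine all such losses. Each is, up to a constant, the range times a centered function of the angles. We then show that none is efficient, in either 2-D or 3-D. In 2-D with noise variance $\sigma^2\le 2$, the asymptotic confidence ellipse has at least $1+\sigma^2/2$ times the area of the Cramér–Rao ellipse. The factor grows without bound as the angular aperture of the sensors shrinks. For every noise level and aperture, our 2-D bound is attained by some deployment with a sufficiently small source region.

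For $\sigma^2\le2$, centering each squared angle residual and multiplying it by the range gives a convex and consistent 2-D loss. With suitable weights it attains $1+\sigma^2/2$ whenever the Fisher information is isotropic.

## 1 Introduction

AOA-based localization determines the position of a source from the directions in which known sensors see it. It is used in radar, sonar, wireless positioning and robot navigation. With Gaussian angle noise, the maximum likelihood (ML) estimator asymptotically attains the Cramér–Rao lower bound (CRLB), but its objective is non-convex.

Several methods avoid this objective. Pseudolinear least squares (PLS) [2] minimizes the squared distances to the measured lines of sight, and its bias does not vanish as measurements accumulate. Doğançay [3] compensates for this bias in target tracking. Wang and Ho reduce it with a quadratic constraint [4], and use a semidefinite relaxation to initialize ML iterations [5]. Hu, Zeng, Xue, Fang and Mu [1] remove the asymptotic bias at every noise level with a bias eliminated least squares (BELS) estimator, and then reach the CRLB with one Gauss–Newton step.

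Let $r_i$ be the range from sensor $i$ to a candidate point and let $\phi_i$ be the angle residual there. The ML, PLS and BELS estimators are stationary points of
$$
\sum_i\phi_i^2,\qquad \sum_i r_i^2\sin^2\phi_i,\qquad \sum_i r_i^2(\sin^2\phi_i-v),
$$
respectively, where $v$ is the variance of the sine of the noise. Every PLS term is convex, whereas every BELS term has the Hessian eigenvalue $-2v$. The correction that removes the bias therefore destroys the convexity of the terms. We ask whether this is unavoidable and, if it is not, how much accuracy convexity costs.

The closest objectives we know come from visual homing. Tron and Daniilidis [6] introduced costs of the form range times a function of the residual, including $\sum r_i\phi_i^2/2$ and $\sum r_i(1-\cos\phi_i)$. They prove global convergence for exact bearings and give a first-order sensitivity analysis, but do not address consistency at a fixed noise level. In statistics, Feng, Kao, Xu and Samworth [7] find the best convex loss for linear regression, where convexity costs nothing under Gaussian noise. Dimitriadis, Fissler and Ziegel [8] exhibit an efficiency gap between M-estimators and estimating equations in semiparametric models. The gap found here arises in a smooth parametric Gaussian model and is caused by convexity alone.

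We consider losses whose consistency survives small changes in the deployment (Definition 2), and make three contributions.

1. We determine all such convex losses. The range must enter with exponent one, between the exponents of ML and BELS. No nontrivial convex loss works for an interval of noise levels.
2. We determine their best asymptotic covariances on small source regions and derive a sharp lower bound that is strictly above the CRLB. No smoothness or symmetry of the loss is assumed. The proof uses second-order scores, as in Bhattacharyya's bounds [9].
3. In 2-D with $\sigma^2\le2$, we show that $\sum w_ir_i(\phi_i^2-\sigma^2)$ is convex and consistent, and that it is optimal among losses with the natural symmetry.

The lower bound concerns sums of losses chosen before the angles are observed. It does not cover lifted semidefinite programs, losses tuned by a pilot estimate, or losses whose biases cancel for only one deployment.

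Section 2 treats the 2-D scenario and Section 3 the 3-D scenario. Section 4 evaluates the bounds and Section 5 concludes. All proofs are in the appendices.

**Notation:** $\mathbb E$ is expectation over the noise and $\mathbb E_\mu$ is integration over a sensor position $s\sim\mu$. The point mass at $s$ is $\delta_s$. We write $A\succeq B$ if $A-B$ is positive semidefinite, and $\|\cdot\|_F$ for the Frobenius norm. Gradients are taken with respect to the candidate position $p$ unless indicated. Angles are in radians unless marked in degrees.

## 2 2-D scenario

### 2.1 Problem formulation

Sensors at known positions $p_1,\dots,p_n$ observe a source $p^o$. Positions may repeat.

**Assumption 1.** The source lies in a bounded open convex set $\mathcal P^o$. The sensors lie in a compact set $\mathcal P$ disjoint from the closure $\overline{\mathcal P^o}$.

For $s\in\mathcal P$, let $r_s(p)=\|p-s\|$ and $u_s(p)=(p-s)/r_s(p)$. Let $t_s(p)$ be $u_s(p)$ rotated by $\pi/2$. When the argument is omitted, these are evaluated at $p^o$.

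Fix $p^c\in\mathcal P^o$ and let $f_s(p)\in(-\pi,\pi)$ be the signed angle from $p^c-s$ to $p-s$. This is the azimuth up to a known offset, chosen so that no branch cut meets $\mathcal P^o$. It is smooth in $(s,p)$, and $\nabla f_s(p)=t_s(p)/r_s(p)$. As in [1], the measurements are the real numbers
$$
a_i=f_{p_i}(p^o)+\varepsilon_i,\qquad i=1,\dots,n. \tag{1}
$$

**Assumption 2.** The noises $\varepsilon_i$ are i.i.d. $\mathcal N(0,\sigma^2)$ with $\sigma>0$.

**Assumption 3.** The empirical distribution of $p_1,\dots,p_n$ converges weakly to $\mu$, and no line through $p^o$ has $\mu$-measure one.

Assumptions 1–3 hold throughout Section 2. The matrix $M^o=\mathbb E_\mu[t_st_s^T/r_s^2]$ is then nonsingular, and the normalized CRLB is $V_{\rm CR}=\sigma^2(M^o)^{-1}$.

**Definition 1.** A *convex loss* is a real function $L(p,s,a)$ that is convex in $p\in\mathcal P^o$, continuous in $s\in\mathcal P$ and measurable in $a$. We also require that for each $p$ there is a constant $C$ with $|L(p,s,a)|\le C\exp(C|a|)$ for all $s,a$. The associated estimator $\widehat p_n$ is a measurable minimizer of
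$$
\frac1n\sum_{i=1}^nL(p,p_i,a_i) \tag{2}
$$
over $\mathcal P^o$, whenever one exists.

For a probability measure $\nu$ on $\mathcal P$ and a source $q\in\mathcal P^o$, define the risk
$$
R_\nu(p,q)=\mathbb E_\nu\mathbb E\,L(p,s,f_s(q)+\varepsilon).
$$

**Definition 2.** A loss is *Fisher consistent for $\nu$* if every $q\in\mathcal P^o$ minimizes $R_\nu(\cdot,q)$. It is *stably consistent* if it is Fisher consistent for $\mu$ and, for each $s\in\mathcal P$, for at least one measure $(1-\eta)\mu+\eta\delta_s$ with $0<\eta\le1$. It *localizes* $p^o$ if $p^o$ is the only minimizer of $R_\mu(\cdot,p^o)$.

Fisher consistency is necessary for $\widehat p_n$ to be consistent at every source, because (2) converges to the risk locally uniformly in probability (Lemma B1). Stability asks that this remain true if one site reports slightly more often. The set $\mathcal P$ may consist of just the sites in use. The loss may be designed with knowledge of $\sigma$, $\mu$ and a nominal source position.

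### 2.2 Consistent convex losses

**Theorem 1.** For a convex loss $L$, the following are equivalent.

(i) $L$ is stably consistent.

(ii) $L$ is Fisher consistent for every probability measure on $\mathcal P$.

(iii) There are functions $b$ and $B$ such that, for each $s\in\mathcal P$ and almost every $a$,
$$
L(p,s,a)=b(s,a)+r_s(p)\,B(f_s(p),s,a)\quad\text{for all }p\in\mathcal P^o, \tag{3}
$$
and, for every $s\in\mathcal P$ and $\theta\in f_s(\mathcal P^o)$,
$$
\mathbb E\,B(\theta,s,\theta+\varepsilon)=0,\qquad \mathbb E\,[\varepsilon B(\theta,s,\theta+\varepsilon)]=0. \tag{4}
$$

The reason for (3) is that one sensor cannot distinguish the points of a ray. Its risk is constant along that ray, and an average of convex functions is constant on a segment only if almost all of them are affine there.

PLS violates (3). The two homing costs quoted in the introduction have the form (3) but violate the first condition in (4). In fact, some knowledge of the noise level is indispensable.

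**Corollary 1.** If one convex loss is stably consistent for every $\sigma$ in an open interval, then $L(\cdot,s,a)$ is constant for each $s$ and almost every $a$.

### 2.3 Efficiency bound

Although $L$ need not be smooth, consistency supplies enough smoothness for an asymptotic analysis.

**Lemma 1.** Let $L$ be a stably consistent convex loss that localizes $p^o$.

(i) For every $s$, the gradient $G_s=\nabla L(p^o,s,a)$ at $a=f_s(p^o)+\varepsilon$ exists almost surely and has mean zero. The matrix $\Sigma=\mathbb E_\mu\mathbb E[G_sG_s^T]$ is positive definite. For some $H\succeq0$,
$$
R_\mu(p^o+h,p^o)-R_\mu(p^o,p^o)=\tfrac12h^THh+o(\|h\|^2).
$$

(ii) If $H$ is nonsingular, then $\widehat p_n$ exists with probability tending to one, and $\sqrt n(\widehat p_n-p^o)\to\mathcal N(0,V)$ in distribution, where $V=H^{-1}\Sigma H^{-1}$.

(iii) If $H$ is singular, then for every $C$ the probability that (2) has a minimizer within $C/\sqrt n$ of $p^o$ tends to zero.

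We call a loss *regular* if it satisfies the hypothesis of Lemma 1 and $H$ is nonsingular. By (iii), the other losses covered by the lemma are not even $\sqrt n$-consistent.

For numbers $\kappa_s\ge0$ and vectors $v_s$ with $(p^o-s)^Tv_s=1$, put $H_\kappa=\mathbb E_\mu[\kappa_st_st_s^T/r_s^2]$ and
$$
V(\kappa,v)=H_\kappa^{-1}\,\mathbb E_\mu\!\left[\kappa_s^2\left(\sigma^2\frac{t_st_s^T}{r_s^2}+\frac{\sigma^4}{2}v_sv_s^T\right)\right]H_\kappa^{-1}. \tag{5}
$$

**Theorem 2.** (i) Every regular loss satisfies $V\succeq V(\kappa,v)$ for some such $\kappa$ and $v$, with $\kappa$ continuous and $H_\kappa=H$.

(ii) Conversely, let $\kappa>0$ and $v$ be continuous on $\mathcal P$, with $(p^o-s)^Tv_s=1$. After $\mathcal P^o$ is replaced by a sufficiently small ball around $p^o$, there is a regular loss with $V=V(\kappa,v)$.

Without the $\sigma^4$ term, the choice $\kappa\equiv1$ in (5) would give the CRLB. That term comes from the factor $r_s(p)$ in (3), which gives the gradient a random component along the line of sight.

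To measure the effect, define
$$
\rho=\sqrt{\det V/\det V_{\rm CR}},
$$
the ratio of the areas of the two asymptotic confidence ellipses. Define the *aperture* $\omega$ as the smallest opening angle of a double cone with apex $p^o$ that carries $\mu$, capped at $\pi/2$. Thus either $\omega=\pi/2$, or there is a unit vector $u_0$ with $|u_0^Tu_s|\ge\cos(\omega/2)$ for $\mu$-almost every $s$. Assumption 3 gives $\omega>0$. Finally, let
$$
\Phi(x)=\begin{cases}1+x^2,&0\le x\le1,\\ 2x,&x\ge1.\end{cases}
$$

**Theorem 3.** Every regular loss satisfies
$$
\rho\ \ge\ \Phi\!\left(\frac{\sigma}{\sqrt2\,\sin\omega}\right)>1. \tag{6}
$$
In particular, $\rho\ge1+\sigma^2/2$ whenever $\sigma^2\le2$. For every $\sigma>0$ and $\omega\in(0,\pi/2]$, equality in the first inequality holds for some deployment with two sites, a sufficiently small source region, and some regular loss.

Hence no stably consistent convex loss is efficient at any source that it localizes, even if it is designed for that source. For a distant source, $\rho$ is at least $\sqrt2\sigma/\omega$. Small noise therefore does not make the loss negligible when the aperture is smaller still.

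### 2.4 Range-weighted centered least squares

Let $w_s\ge0$ be continuous, with $H_w=\mathbb E_\mu[w_st_st_s^T/r_s]$ nonsingular. Every positive continuous weight qualifies. Define
$$
Q_n(p,\lambda)=\frac1{2n}\sum_{i=1}^nw_{p_i}\|p-p_i\|\left[(a_i-f_{p_i}(p))^2-\lambda\right]. \tag{7}
$$
The *range-weighted centered least squares* (RCLS) estimator $\widehat p_n^{\rm RC}$ minimizes $Q_n(\cdot,\sigma^2)$ over $\overline{\mathcal P^o}$. Its loss is the squared-angle cost of [6], centered in the manner of BELS. Its convexity is a polar analogue of the convexity of Huber's objective with a concomitant scale [10].

**Theorem 4.** Let $\sigma^2\le2$.

(i) The RCLS loss is convex on all of $\mathcal P^o$ and regular. Its asymptotic covariance is
$$
V_w=H_w^{-1}\,\mathbb E_\mu\!\left[w_s^2\left(\sigma^2t_st_s^T+\frac{\sigma^4}2u_su_s^T\right)\right]H_w^{-1}. \tag{8}
$$

(ii) Every regular loss of the form $r_s(p)\psi_s(a-f_s(p))$, with each $\psi_s$ even, satisfies $V\succeq V_w$ for some weight $w$.

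(iii) If $w_s$ is proportional to $1/r_s(p^o)$, then
$$
\rho^2=\Big(1-\frac{\sigma^2}2\Big)^2+\frac{\sigma^2}{2}\,\frac{(\operatorname{tr}M^o)^2}{\det M^o}. \tag{9}
$$
If in addition $M^o$ is a multiple of the identity, then $\rho=1+\sigma^2/2$, the minimum over all regular losses.

(iv) Define the deterministic number
$$
m_n=\Big(1-\frac{\sigma^2}2\Big)\min_{p\in\overline{\mathcal P^o}}\lambda_{\min}\!\left(\frac1n\sum_{i=1}^n w_{p_i}\frac{t_{p_i}(p)t_{p_i}(p)^T}{r_{p_i}(p)}\right).
$$
It is positive if $\sigma^2<2$, $w>0$ and $p_1,\dots,p_n$ are not collinear. Whenever $m_n>0$, the objective is $m_n$-strongly convex for every data set, and
$$
\mathbb E\|\widehat p_n^{\rm RC}-p^o\|^2\le\frac{(\sigma^2+\sigma^4/2)\max_sw_s^2}{n\,m_n^2}.
$$

The weight in (iii) is tuned to the source. It is constant when the sensors are equidistant from the source. Parts (i) and (iv) require no such tuning.

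### 2.5 Unknown noise variance

By Corollary 1, an estimator that does not use $\sigma$ must leave the class of convex losses. In [1] the noise level is estimated by a generalized eigenvalue, which is the minimum of a ratio of quadratic forms. The analogue for (7), with $w>0$, is
$$
\Lambda_n(p)=\frac{\sum_iw_{p_i}\|p-p_i\|\,(a_i-f_{p_i}(p))^2}{\sum_iw_{p_i}\|p-p_i\|}.
$$
Let $\widetilde p_n$ minimize $\Lambda_n$ over $\overline{\mathcal P^o}$, and put $\widetilde\sigma_n^2=\Lambda_n(\widetilde p_n)$.

**Theorem 5.** The set $\{p\in\overline{\mathcal P^o}:\Lambda_n(p)\le\lambda\}$ is convex for every $\lambda\le2$. Moreover, $\widetilde\sigma_n^2-\sigma^2=O_p(1/\sqrt n)$, and $\sqrt n(\widetilde p_n-p^o)$ is asymptotically normal with mean zero. Its covariance is (8) with $u_s$ replaced by $u_s-r_s\gamma$, where $\gamma=\mathbb E_\mu[w_su_s]/\mathbb E_\mu[w_sr_s]$.

We have $\widetilde\sigma_n^2\le\lambda$ exactly when $\min_pQ_n(p,\lambda)\le0$, which is the usual reduction in fractional programming [11]. If $\sigma^2<2$, then with probability tending to one the global minimum can be found by bisection on $\lambda\in[0,2]$, with a convex problem at each step. Since $\Lambda_n$ is not of the form (2), Theorem 3 does not apply to it. Section 4 shows that it can do much better than (6).

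## 3 3-D scenario

### 3.1 Problem formulation

Now let $\mathcal P^o,\mathcal P\subset\mathbb R^3$. Let $f_s(p)$ be the azimuth defined as before from the horizontal projections, and let $g_s(p)$ be the elevation of $p-s$. Sensor $i$ measures
$$
a_i=f_{p_i}(p^o)+\varepsilon_i^a,\qquad e_i=g_{p_i}(p^o)+\varepsilon_i^e.
$$

**Assumption 4.** Assumptions 1 and 3 hold in $\mathbb R^3$, and the horizontal projections of $\mathcal P$ and $\overline{\mathcal P^o}$ are disjoint. All noises are independent, with $\varepsilon_i^a\sim\mathcal N(0,\sigma_a^2)$, $\varepsilon_i^e\sim\mathcal N(0,\sigma_e^2)$ and $\sigma_a,\sigma_e>0$.

Definitions 1 and 2 apply with the pair $(a,e)$ in place of $a$. Let $J_s$ be the Jacobian of $[f_s/\sigma_a,\ g_s/\sigma_e]^T$ at $p^o$, so that $V_{\rm CR}=(\mathbb E_\mu[J_s^TJ_s])^{-1}$. The number $\rho$ is now a ratio of volumes, and $\omega$ is defined with circular double cones.

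### 3.2 Efficiency bound

For symmetric $2\times2$ matrices $K_s\succeq0$ and vectors $v_s$ with $(p^o-s)^Tv_s=1$, put $H_K=\mathbb E_\mu[J_s^TK_sJ_s]$ and
$$
V(K,v)=H_K^{-1}\,\mathbb E_\mu\!\left[J_s^TK_s^2J_s+\tfrac12\|K_s\|_F^2\,v_sv_s^T\right]H_K^{-1}. \tag{10}
$$
The smallest angular standard deviation on the sphere of directions is
$$
\sigma_*=\min\Big\{\sigma_e,\ \sigma_a\min_{s\in\operatorname{supp}\mu}\cos g_s(p^o)\Big\}>0.
$$

**Theorem 6.** Under Assumption 4, the following hold.

(i) Theorem 1 and Lemma 1 remain true with pairs of angles. Corollary 1 remains true when $\sigma_a$ and $\sigma_e$ are scaled by a common factor ranging over an open interval.

(ii) Theorem 2 remains true with (10) in place of (5), where $K_s\succ0$ in the converse.

(iii) Every regular loss satisfies $\rho\ge\Phi\big(\sigma_*/(\sqrt2\sin\omega)\big)$. If $\sigma_a\le\sigma_e$, then for every $\omega\in(0,\pi/2]$ this value is the infimum over deployments of aperture $\omega$, source regions and regular losses.

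### 3.3 A $\sqrt n$-consistent convex estimator

Regular losses exist on the whole region at every noise level. Let $\widehat u_i$ be the unit vector in the direction measured by sensor $i$, and let
$$
D=\exp(\sigma_e^2/2)\operatorname{diag}\big(\exp(\sigma_a^2/2),\ \exp(\sigma_a^2/2),\ 1\big).
$$

**Proposition 1.** Under Assumption 4, the loss $\|p-s\|-(p-s)^TD\widehat u$ is convex on all of $\mathbb R^3$ and regular. The same holds in 2-D under Assumptions 1–3, with $D=\exp(\sigma^2/2)I_2$.

The resulting estimator is the geometric quantile, in the sense of Chaudhuri [12], of the sensor positions at the index $n^{-1}\sum_iD\widehat u_i$. With $D=I$ it reduces to the average landmark vector rule analyzed in [6]. The factor $D$ removes the asymptotic bias of that rule.

## 4 Numerical examples

The numbers below are evaluations of the asymptotic 2-D formulas, not Monte Carlo results. We take $\sigma=0.2$, as in the experiments of [1], and write $c=\sigma^2/2=0.02$.

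### 4.1 Fixed sensors

Take two equally used sites at the same distance from the source, with lines of sight meeting at the angle $\omega$. With $w\equiv1$, Theorems 4 and 5 give
$$
\rho_{\rm RCLS}=\sqrt{(1-c)^2+4c/\sin^2\omega},\qquad \rho_{\rm ratio}=\sqrt{1+c\tan^2(\omega/2)}.
$$

| Aperture $\omega$ | Bound (6) | RCLS | Ratio estimator |
|---|---|---|---|
| $90^\circ$ | 1.020 | 1.020 | 1.010 |
| $30^\circ$ | 1.080 | 1.132 | 1.001 |
| $10^\circ$ | 1.663 | 1.901 | 1.000 |
| $2^\circ$ | 8.104 | 8.164 | 1.000 |

RCLS meets the bound at $90^\circ$, and its excess over the bound tends to zero as $\omega\to0$.

### 4.2 Sensors on a circle

One experiment in [1] has $\mu$ uniform on a circle of radius 100 and the source at distance 150 from the center. Here $\sin^2\omega=80/81$, so (6) gives $\rho\ge1.020$.

Write $z=p^o-s$ as a complex number. The eigenvalues of $M^o$ have sum $\mathbb E_\mu|z|^{-2}=1/12500$ and difference $|\mathbb E_\mu z^{-2}|=1/22500$. Hence (9) gives $\rho\approx1.037$ for RCLS with tuned weights.

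## 5 Conclusion

Under Gaussian angle noise, a sum of convex losses can be stably consistent, but it cannot also be efficient. We have determined all stably consistent convex losses and a sharp bound on their efficiency in terms of the noise level and the aperture. In 2-D with $\sigma^2\le2$, suitably weighted RCLS attains the bound for isotropic information. For anisotropic information and a prescribed source region, the optimal $\rho$ lies between the values given by (6) and (9), and we have not determined it exactly.

## Appendix A: Proofs of results

Sections A.1–A.5 treat both dimensions $d\in\{2,3\}$ and therefore also prove Theorem 6.

Put $m=d-1$. Let $F_s=f_s/\sigma$ in 2-D and $F_s=[f_s/\sigma_a,\ g_s/\sigma_e]^T$ in 3-D. We regard the loss as a function of the normalized measurement $y=F_s(p^o)+\xi$, where $\xi\sim\mathcal N(0,I_m)$.

The level sets of $F_s$ are the rays from $s$, and its Jacobian has rank $m$. Thus $F_s(\mathcal P^o)$ is open. The Jacobian $J_s$ at $p^o$ has kernel spanned by $p^o-s$. In 2-D, (10) becomes (5) on setting $K_s=\sigma^2\kappa_s$, and we put $\sigma_*=\sigma$.

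Near any point, a convex function and its subgradients are controlled by its values at that point and at the vertices of a surrounding cube. Hence $L$ and its subgradients are bounded by $C\exp(C\|y\|)$, uniformly in $s$ and in $p$ on compact subsets of $\mathcal P^o$. This bound justifies every use of dominated convergence below.

By Lemma B1(ii), $L$ is jointly continuous in $(p,s)$. Therefore
$$
U_s(p,\theta)=\mathbb E\,L(p,s,\theta+\xi)
$$
and all its $\theta$-derivatives are jointly continuous in $(p,s,\theta)$. Differentiating the Gaussian density gives
$$
\nabla_\theta U_s=\mathbb E[L\,\xi],\qquad \nabla_\theta^2U_s=\mathbb E[L\,(\xi\xi^T-I)]. \tag{A1}
$$
The risk of a single sensor is $R_s(p,q)=U_s(p,F_s(q))$.

### A.1 Proof of Theorem 1

**(i) implies (ii).** Fix $s$. By Lemma B1(i) and Fubini's theorem, almost every $q$ has the following property: $L(\cdot,s',y)$ is differentiable at $q$ for almost every $(s',y)$, with respect to the product of $\mu+\delta_s$ and Lebesgue measure.

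For such $q$, both $R_\mu(\cdot,q)$ and $R_s(\cdot,q)$ are differentiable at $q$. The gradients of $R_\mu$ and $(1-\eta)R_\mu+\eta R_s$ vanish there, so the gradient of $R_s$ vanishes too. By convexity, $R_s(p,q)\ge R_s(q,q)$ for all $p$. Continuity extends this inequality to every $q$, and integration over $s$ gives (ii). The converse implication is immediate.

**(ii) implies (iii).** Fix $s$. If $p$ and $q$ lie on one ray from $s$, then $R_s(\cdot,p)=R_s(\cdot,q)$, and both points minimize this function. So $R_s(\cdot,q)$ is constant on the ray through $q$. The nonnegative second difference
$$
L(q+\delta(q-s),s,y)+L(q-\delta(q-s),s,y)-2L(q,s,y)
$$
therefore has mean zero under a positive density, and vanishes for almost every $y$. Apply this to a countable dense set of pairs $(q,\delta)$ and use continuity. For almost every $y$, the function $L(\cdot,s,y)$ is then affine on every ray from $s$. Lemma B2 gives (3).

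Whenever (3) holds, we may take
$$
b(s,y)=L(p^c,s,y)-\delta^{-1}\big[L(p^c+\delta(p^c-s),s,y)-L(p^c,s,y)\big]
$$
for one small fixed $\delta>0$. Then $L-b$ is a convex loss with the same minimizers as $L$. From now on we subtract $b$ and assume $b=0$.

On the ray through $q$, the function $R_s(\cdot,q)$ is now both constant and proportional to the range, so it is zero. Hence
$$
U_s(p,\theta)\ge0\quad\text{for }\theta\in F_s(\mathcal P^o),\qquad U_s(p,F_s(p))=0. \tag{A2}
$$
Since $F_s(\mathcal P^o)$ is open, $\nabla_\theta U_s(p,F_s(p))=0$. By (A1), these two equalities are the conditions (4).

**(iii) implies (ii).** By (4), $U_s(p,\cdot)$ and its gradient vanish at $F_s(p)$. Taylor's theorem gives $R_s(p,q)=O(\|p-q\|^2)$ as $p\to q$. The convex function $R_s(\cdot,q)$ thus has zero gradient at $q$ and is minimized there. ∎

### A.2 Proof of Corollary 1

Fix $s$ and $p$. The normalization $b=0$ does not depend on the noise level. The function $U(\theta,\tau)=\mathbb E\,L(p,s,\theta+\sqrt\tau\,\xi)$ solves the heat equation $\partial_\tau U=\frac12\Delta_\theta U$.

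By (A2), for $\tau$ in an open interval, $U$ is nonnegative on a ball around $F_s(p)$ and zero at its center. By the strong maximum principle [13, Section 2.3.3], a nonnegative solution on such a cylinder that vanishes at an interior point vanishes at all earlier times. So $U(\cdot,\tau)=0$ on the ball for some $\tau$.

A Gaussian location family indexed by an open set is complete. Therefore $L(p,s,y)=0$ for almost every $y$. A countable dense set of points $p$ and continuity finish the proof. ∎

### A.3 Proof of Lemma 1

**Part (i).** Define
$$
K_s=\nabla^2_\theta U_s(p^o,F_s(p^o))=\mathbb E[L(p^o,s,y)(\xi\xi^T-I)]. \tag{A3}
$$
This matrix is continuous in $s$, and it is positive semidefinite by (A2).

Expand $U_s(p^o+h,\cdot)$ and its gradient about $F_s(p^o+h)$, where both vanish, and evaluate at $F_s(p^o)$. Uniformly in $s$, this gives
$$
\begin{aligned}
\mathbb E\,L(p^o+h,s,y)&=\tfrac12h^TJ_s^TK_sJ_sh+o(\|h\|^2),\\
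\mathbb E[L(p^o+h,s,y)\,\xi]&=-K_sJ_sh+o(\|h\|).
\end{aligned} \tag{A4}
$$
The first line proves the expansion of the risk, with $H=H_K$.

It also shows that every one-sided directional derivative $L'(p^o;h)$ has mean zero. Convexity gives $L'(p^o;h)+L'(p^o;-h)\ge0$, so this sum vanishes almost surely. All partial derivatives thus exist almost surely, and Lemma B1(i) gives the gradient $G_s$. From (A4), and from differentiating (3) along the ray, we obtain
$$
\mathbb E\,G_s=0,\qquad \mathbb E[G_s\xi^T]=-J_s^TK_s,\qquad (p^o-s)^TG_s=L(p^o,s,y). \tag{A5}
$$

Suppose that $k^T\Sigma k=0$ for some $k\ne0$, scaled so that $q=p^o+k\in\mathcal P^o$. Then $k^T\nabla L(p^o,s,y)=0$ for almost every $(s,y)$, with respect to the product of $\mu$ and Lebesgue measure. By convexity, $L(q,s,y)\ge L(p^o,s,y)$ almost everywhere. Fisher consistency at the source $q$ forces equality almost everywhere. Then $R_\mu(q,p^o)=R_\mu(p^o,p^o)$, although $L$ localizes $p^o$. This contradiction shows that $\Sigma\succ0$.

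**Quadratic approximation.** We follow Pollard's convexity argument [14]. Put
$$
\Psi_n(h)=\sum_{i=1}^n\big[L(p^o+h/\sqrt n,p_i,y_i)-L(p^o,p_i,y_i)\big],\qquad W_n=\frac1{\sqrt n}\sum_{i=1}^n\nabla L(p^o,p_i,y_i).
$$
By Lemma B1(ii) and dominated convergence, $\mathbb E[G_sG_s^T]$ is continuous in $s$. The third moments of $G_s$ are uniformly bounded. Lyapunov's theorem gives $W_n\to\mathcal N(0,\Sigma)$.

Fix $h$ and define the remainder
$$
\Delta_n(s,y)=\sqrt n\,[L(p^o+h/\sqrt n,s,y)-L(p^o,s,y)]-h^T\nabla L(p^o,s,y).
$$
It lies between $0$ and $h^T(g-\nabla L(p^o,s,y))$, where $g$ is any subgradient at $p^o+h/\sqrt n$. If $s_j\to s$ and $n_j\to\infty$, Lemma B1(ii) shows that $\Delta_{n_j}(s_j,y)\to0$ for almost every $y$. Dominated convergence and compactness of $\mathcal P$ give $\sup_s\mathbb E\Delta_n^2\to0$.

Hence the variance of $\Psi_n(h)-h^TW_n$ tends to zero. Its mean tends to $\frac12h^THh$ by (A4). By Lemma B1(iii),
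$$
\Psi_n(h)=h^TW_n+\tfrac12h^THh+o_p(1) \tag{A6}
$$
uniformly on compact sets.

**Part (ii).** Let $h_n=-H^{-1}W_n=O_p(1)$ and fix $\delta>0$. By (A6), with probability tending to one, $\Psi_n>\Psi_n(h_n)$ on the sphere of radius $\delta$ around $h_n$. By convexity, minimizers then exist and all lie inside that sphere. Thus $\sqrt n(\widehat p_n-p^o)=h_n+o_p(1)$.

**Part (iii).** Let $Hk=0$ with $k\ne0$. If a minimizer $h$ of $\Psi_n$ has $\|h\|\le C$, then (A6) gives
$$
0\le\Psi_n(h\pm k)-\Psi_n(h)=\pm k^TW_n+o_p(1).
$$
The probability of this event tends to zero, because $k^TW_n$ has a nondegenerate normal limit. ∎

### A.4 Proof of Theorem 2

For a symmetric matrix $K_s$, put $Z_s(\xi)=\frac12(\xi^TK_s\xi-\operatorname{tr}K_s)$. This variable has mean zero and variance $\frac12\|K_s\|_F^2$, and it is uncorrelated with $\xi$.

**Part (i).** Take $K_s$ from (A3). By (A3) and (A5),
$$
(p^o-s)^T\mathbb E[G_sZ_s]=\mathbb E[L(p^o,s,y)Z_s]=\tfrac12\|K_s\|_F^2=\mathbb EZ_s^2.
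$$
Define $v_s=\mathbb E[G_sZ_s]/\mathbb EZ_s^2$ if $K_s\ne0$, and $v_s=u_s/r_s$ otherwise. In both cases $(p^o-s)^Tv_s=1$.

The orthogonal projection of $G_s$ onto the span of $\xi_1,\dots,\xi_m,Z_s$ is $-J_s^TK_s\xi+Z_sv_s$. Therefore
$$
\mathbb E[G_sG_s^T]\succeq J_s^TK_s^2J_s+\tfrac12\|K_s\|_F^2v_sv_s^T. \tag{A7}
$$
Integrating and using $H=H_K$ gives $V\succeq V(K,v)$.

**Part (ii).** Let continuous $K_s\succ0$ and $v_s$ be given. Write $\zeta=y-F_s(p)$ and $\vartheta=F_s(p)-F_s(p^o)$. We take
$$
L(p,s,y)=v_s^T(p-s)\Big[Z_s(\zeta)+\tfrac12\vartheta^T\Gamma_s(\zeta)\vartheta\Big], \tag{A8}
$$
and choose the symmetric matrix $\Gamma_s$ to make $L$ convex. Both summands are positively homogeneous of degree one in $p-s$, so their Hessians annihilate $p-s$.

At $p^o$, the Hessian of the first summand is $J_s^TK_sJ_s$ plus a term linear in $\zeta$. It annihilates $p^o-s$, so it can be written as
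$$
J_s^T\Big(K_s+\sum_{j=1}^m\zeta_jC_{s,j}\Big)J_s,
$$
with symmetric matrices $C_{s,j}$ that are continuous in $s$. The Hessian of the second summand at $p^o$ is $J_s^T\Gamma_s(\zeta)J_s$.

Choose $T>0$ with $\pm C_{s,j}/T\preceq K_s/(2m)$ for all $s$ and $j$. Set
$$
\begin{aligned}
\Pi_s(\zeta)&=\exp(-T^2/2)\sum_{j=1}^m\Big[\cosh(T\zeta_j)\frac{K_s}m+\sinh(T\zeta_j)\frac{C_{s,j}}T\Big],\\
\Gamma_s(\zeta)&=\Pi_s(\zeta)-K_s-\sum_{j=1}^m\zeta_jC_{s,j}.
\end{aligned}
$$
We have $\mathbb E\cosh(T\xi_j)=\exp(T^2/2)$ and $\mathbb E[\xi_j\sinh(T\xi_j)]=T\exp(T^2/2)$. Hence $\mathbb E\,\Gamma_s(\xi)=0$ and $\mathbb E[\xi_j\Gamma_s(\xi)]=0$. So (A8) satisfies (3) and (4). It also satisfies the continuity and growth conditions of Definition 1.

To check convexity, put $\chi(\zeta)=\sum_j\cosh(T\zeta_j)$. The Hessian of $L$ at $p^o$ is $J_s^T\Pi_s(\zeta)J_s$, and
$$
\Pi_s(\zeta)\succeq\frac{\exp(-T^2/2)}{2m}\,\chi(\zeta)K_s.
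$$
At a general point $p$, the Hessian is a linear combination of the functions $1$, $\zeta_j$, $\zeta_j\zeta_k$, $\cosh T\zeta_j$ and $\sinh T\zeta_j$. Each is $O(\chi(\zeta))$, and the matrix coefficients are continuous in $(p,s)$. As $p\to p^o$, the Hessian therefore differs from $J_s^T\Pi_s(\zeta)J_s$ by $o(1)\chi(\zeta)$, uniformly in $s$ and $\zeta$.

On a small ball around $p^o$, independent of $s$ and $y$, the Hessian is thus positive definite on the hyperplane $(p^o-s)^\perp$. It also annihilates $p-s$, which is transverse to that hyperplane. So it is positive semidefinite, and $L$ is convex on the ball.

By Theorem 1, $L$ is stably consistent. Its matrix (A3) is $K_s$, so (A4) gives $H=H_K$, which is positive definite by Assumption 3. The convex risk therefore has $p^o$ as its only minimizer, and $L$ is regular. Finally, $G_s=-J_s^TK_s\xi+Z_sv_s$, so (A7) is an equality. ∎

### A.5 Proof of Theorem 3

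**Lower bound.** Put $N_s=J_s^TK_s^2J_s$ and $A=\mathbb E_\mu N_s$. Expanding
$$
\mathbb E_\mu\big[(K_sJ_s-J_sV_{\rm CR}H)^T(K_sJ_s-J_sV_{\rm CR}H)\big]\succeq0
$$
gives $A\succeq HV_{\rm CR}H\succ0$. Consequently,
$$
\rho^2=\frac{\det\Sigma}{\det(HV_{\rm CR}H)}\ge\frac{\det\Sigma}{\det A}.
$$

In 2-D, $J_s$ has norm $1/(\sigma r_s)$. In 3-D, its rows are orthogonal, with lengths $1/(\sigma_ar_s\cos g_s(p^o))$ and $1/(\sigma_er_s)$. In both cases, for $s\in\operatorname{supp}\mu$,
$$
\operatorname{tr}N_s=\|K_sJ_s\|_F^2\le\frac{\|K_s\|_F^2}{\sigma_*^2r_s^2}.
$$
With $z_s=r_sv_s$, inequality (A7) gives
$$
\Sigma\succeq A+\frac{\sigma_*^2}2\,\mathbb E_\mu[(\operatorname{tr}N_s)z_sz_s^T].
$$
Since $N_su_s=0$ and $u_s^Tz_s=1$, Lemma B3 proves the bound.

**Sharpness in 2-D.** Put $\delta=\omega/2$ and $x=\sigma/(\sqrt2\sin\omega)$. Take two sites of mass $1/2$ with $r_\pm=1$ and $u_\pm=[\cos\delta,\pm\sin\delta]^T$. The aperture is $\omega$, and $M^o=\operatorname{diag}(\sin^2\delta,\cos^2\delta)$.

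Apply Theorem 2(ii) with
$$
\kappa\equiv1,\qquad v_\pm=\Big[\frac{\alpha}{\cos\delta},\ \pm\frac{1-\alpha}{\sin\delta}\Big]^T.
$$
Formula (5) gives
$$
\rho^2=(1+4x^2\alpha^2)\big(1+4x^2(1-\alpha)^2\big)=\big(1-4x^2\alpha(1-\alpha)\big)^2+4x^2.
$$
If $x\le1$, the choice $\alpha=1/2$ gives $\rho=1+x^2$. If $x\ge1$, choosing $\alpha(1-\alpha)=1/(4x^2)$ gives $\rho=2x$.

**Sharpness in 3-D.** Let $\sigma_a\le\sigma_e$. Place the same sites and vectors, with $\sigma=\sigma_a$, in the horizontal plane of the source. Then $\sigma_*=\sigma_a$. Take $K_\pm=\operatorname{diag}(\sigma_a^2,\eta)$ with $\eta>0$.

The matrix (10) is block diagonal. Its vertical entry is $\sigma_e^2$, which equals that of $V_{\rm CR}$. Its horizontal block tends to the 2-D covariance above as $\eta\to0$. ∎

### A.6 Proof of Theorem 4

For a smooth function $\psi$, differentiation in polar coordinates about $s$ gives
$$
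\nabla[r_s\psi(a-f_s)]=\psi\,u_s-\psi'\,t_s,\qquad \nabla^2[r_s\psi(a-f_s)]=(\psi+\psi'')\frac{t_st_s^T}{r_s}, \tag{A9}
$$
with all quantities evaluated at $p$. For $\psi(\phi)=(\phi^2-\lambda)/2$ we have $\psi+\psi''\ge1-\lambda/2$. So every term of $Q_n(\cdot,\lambda)$ is convex when $\lambda\le2$.

**Part (i).** For $\lambda=\sigma^2$ we have $\mathbb E\psi(\varepsilon)=\mathbb E[\varepsilon\psi(\varepsilon)]=0$, so Theorem 1 gives stable consistency. Also $\mathbb E(\psi+\psi'')=1$, so $H=H_w\succ0$ and the loss is regular. Its gradient is
$$
G_s=w_s\big[\tfrac12(\varepsilon^2-\sigma^2)u_s-\varepsilon t_s\big].
$$
Lemma 1 now gives (8). The argument for Lemma 1(ii) applies equally to minimizers over $\overline{\mathcal P^o}$.

**Part (ii).** Almost surely, $G_s=\psi_s(\varepsilon)u_s-\psi_s'(\varepsilon)t_s$. The function $\psi_s'$ is odd and $Z_s$ is even, so $\mathbb E[G_sZ_s]$ is parallel to $u_s$. The vector constructed in Section A.4 is therefore $v_s=u_s/r_s$. For this vector, (5) equals $V_w$ with $w_s=\kappa_s/r_s$.

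**Part (iii).** Scale the weight so that $w_s=1/r_s$, and put $c=\sigma^2/2$. Then $H_w=M^o$ and
$$
\Sigma=\sigma^2\big[M^o+c\big((\operatorname{tr}M^o)I-M^o\big)\big].
$$
If $M^o$ has eigenvalues $\lambda_1,\lambda_2$, then $\rho^2=(1+c\lambda_2/\lambda_1)(1+c\lambda_1/\lambda_2)$, which is (9). Equal eigenvalues give $\rho=1+c$, and this is minimal by Theorem 3.

**Part (iv).** For $w>0$, the matrix defining $m_n$ is singular only if all sensors lie on a line through $p$. Compactness then gives the positivity claim. Strong convexity follows from (A9).

Abbreviate $Q=Q_n(\cdot,\sigma^2)$ and $\widehat p=\widehat p_n^{\rm RC}$. Optimality gives $\nabla Q(\widehat p)^T(\widehat p-p^o)\le0$, so
$$
m_n\|\widehat p-p^o\|^2\le\big(\nabla Q(\widehat p)-\nabla Q(p^o)\big)^T(\widehat p-p^o)\le\|\nabla Q(p^o)\|\,\|\widehat p-p^o\|.
$$
The claim follows because $\mathbb E\|\nabla Q(p^o)\|^2=n^{-2}(\sigma^2+\sigma^4/2)\sum_iw_{p_i}^2$. ∎

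### A.7 Proof of Theorem 5

The set $\{\Lambda_n\le\lambda\}$ equals $\{Q_n(\cdot,\lambda)\le0\}$, which is convex for $\lambda\le2$ by (A9).

The function $Q_n$ and its first two derivatives are built from averages $n^{-1}\sum_i\varphi(p,p_i)\varepsilon_i^k$ with $k\le2$. Here $\varphi$ is continuous and uniformly Lipschitz in $p$. These averages converge pointwise in probability by Chebyshev's inequality and Assumption 3. Their Lipschitz constants are $O_p(1)$, so the convergence is uniform on $\overline{\mathcal P^o}$. In particular,
$$
\Lambda_n(p)\to\sigma^2+\frac{\mathbb E_\mu\big[w_sr_s(p)(f_s(p)-f_s(p^o))^2\big]}{\mathbb E_\mu[w_sr_s(p)]}
$$
uniformly in probability. For $p\ne p^o$, the fraction can vanish only if the line through $p$ and $p^o$ carries $\mu$. Assumption 3 excludes this, so $(\widetilde p_n,\widetilde\sigma_n^2)\to(p^o,\sigma^2)$ in probability.

With probability tending to one, this pair solves $\nabla Q_n=0$ and $Q_n=0$. On shrinking neighborhoods of $(p^o,\sigma^2)$, the Jacobian of these equations converges in probability to the nonsingular matrix
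$$
\begin{bmatrix}H_w&-\frac12\mathbb E_\mu[w_su_s]\\0&-\frac12\mathbb E_\mu[w_sr_s]\end{bmatrix}.
$$
At $(p^o,\sigma^2)$, both $\nabla Q_n$ and $Q_n$ are $O_p(1/\sqrt n)$. Taylor's theorem gives the rate for $\widetilde\sigma_n^2$ and the expansion
$$
H_w\sqrt n(\widetilde p_n-p^o)=\frac1{\sqrt n}\sum_{i=1}^nw_{p_i}\Big[\varepsilon_it_{p_i}-\tfrac12(\varepsilon_i^2-\sigma^2)(u_{p_i}-r_{p_i}\gamma)\Big]+o_p(1).
$$
Lyapunov's theorem finishes the proof. ∎

### A.8 Proof of Proposition 1

The loss is a norm plus a linear function, so it is convex. A centered Gaussian variable of variance $\tau$ has expected cosine $\exp(-\tau/2)$ and expected sine zero. By independence, $\mathbb E[D\widehat u]=u_s(q)$ when the source is $q$. Hence
$$
R_s(p,q)=\|p-s\|-(p-s)^Tu_s(q)\ge0,
$$
with equality at $p=q$. This proves stable consistency. The Hessian of the risk at $p^o$ is $\mathbb E_\mu[(I-u_su_s^T)/r_s]$, which is nonsingular by Assumption 3. ∎

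## Appendix B: Auxiliary results

**Lemma B1.** Let $\varphi$ and $\varphi_j$ be finite convex functions on an open convex subset of $\mathbb R^d$.

(i) [15, Theorems 25.2 and 25.5] The function $\varphi$ is differentiable almost everywhere. It is differentiable at every point where all its partial derivatives exist.

(ii) [15, Theorems 10.8 and 24.5] If $\varphi_j\to\varphi$ pointwise, the convergence is uniform on compact sets. If also $q_j\to q$ and $\varphi$ is differentiable at $q$, then any subgradients of $\varphi_j$ at $q_j$ converge to $\nabla\varphi(q)$.

(iii) [14, Convexity Lemma] If the $\varphi_j$ are random and converge pointwise in probability to a deterministic $\varphi$, they converge in probability uniformly on compact sets.

**Lemma B2.** Let $\Omega$ be open and convex with $0\notin\Omega$. Let $\varphi$ be convex on $\Omega$ and affine on the intersection of $\Omega$ with each ray from the origin. Then $\varphi$ is a constant plus a positively homogeneous function of degree one.

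*Proof.* Let $b(x)$ be the value at the origin of the affine extension of $\varphi$ along the ray through $x$. We show that $b$ is constant. For any subgradient $g$ at $x$,
$$
\varphi(\lambda x)=b(x)+\lambda g^Tx,\qquad \varphi(z)\ge b(x)+g^Tz,
$$
whenever $\lambda x,z\in\Omega$.

Fix a closed segment in $\Omega$. Choose $\delta\in(0,1)$ so that $(1\pm\delta)x\in\Omega$ for every $x$ on it. Take $x,x'$ on the segment, with subgradients $g,g'$, and put $k=g'-g$ and $\beta=b(x')-b(x)$. Apply the inequality above at $z=(1\pm\delta)x'$, and then exchange $x$ and $x'$. This gives
$$
\beta+k^Tx'\ge\delta|k^Tx'|,\qquad -\beta-k^Tx\ge\delta|k^Tx|.
$$
In particular, $-k^Tx'\le\beta\le-k^Tx$. Adding the two inequalities then yields
$$
|\beta|\le|k^Tx|+|k^Tx'|\le\delta^{-1}(g'-g)^T(x'-x).
$$

Divide the segment into $N$ equal parts, with points $x_0,\dots,x_N$ and subgradients $g_0,\dots,g_N$. The bounds for the parts telescope:
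$$
|b(x_N)-b(x_0)|\le\frac{(g_N-g_0)^T(x_N-x_0)}{\delta N}.
$$
The numerator does not depend on $N$, so $b$ takes equal values at the endpoints. ∎

**Lemma B3.** Let $d\ge2$, $c>0$ and $\omega\in(0,\pi/2]$. Let $u_s\in\mathbb R^d$ be unit vectors. If $\omega<\pi/2$, assume that $|u_0^Tu_s|\ge\cos(\omega/2)$ $\mu$-almost everywhere for some unit vector $u_0$. Let $N_s\succeq0$, $N_su_s=0$ and $u_s^Tz_s=1$. If $A=\mathbb E_\mu N_s\succ0$ and
$$
\Sigma\succeq A+c\,\mathbb E_\mu[(\operatorname{tr}N_s)z_sz_s^T],
$$
then $\det\Sigma\ge\Phi(\sqrt c/\sin\omega)^2\det A$.

*Proof.* Rescale $N_s$ and $\Sigma$ so that $\operatorname{tr}A=1$. Put $S=\mathbb E_\mu[(\operatorname{tr}N_s)u_su_s^T]$, which has trace one. Since $N_s\preceq(\operatorname{tr}N_s)(I-u_su_s^T)$, we have $A\preceq I-S$.

Let $\beta=\frac14\sin^2\omega$ and $\widetilde S=A^{1/2}SA^{1/2}$. We first show that
$$
\widetilde S\preceq\beta I,\qquad \operatorname{tr}\widetilde S\le2\beta. \tag{B1}
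$$
The matrix $\widetilde S$ has the same eigenvalues as $S^{1/2}AS^{1/2}$, and $S^{1/2}AS^{1/2}\preceq S-S^2$. Let $\alpha=\lambda_{\max}(S)$. If $\omega<\pi/2$, then $\alpha\ge u_0^TSu_0\ge\cos^2(\omega/2)>1/2$.

Suppose that $\alpha\le1/2$. Then $\omega=\pi/2$ and $\beta=1/4$. Both claims follow from $S-S^2\preceq I/4$ and $\operatorname{tr}(SA)\le\alpha$.

Suppose that $\alpha>1/2$. Then $\alpha(1-\alpha)\le\beta$. The other eigenvalues of $S$ are at most $1-\alpha$, so $S-S^2\preceq\beta I$. Let $k$ be a unit eigenvector of $S$ for $\alpha$, and put $\tau=k^TAk\le1-\alpha$. Then
$$
\operatorname{tr}(SA)\le\alpha\tau+(1-\alpha)(1-\tau)\le2\alpha(1-\alpha)\le2\beta.
$$
This proves (B1).

Let $\lambda_1\ge\dots\ge\lambda_d>0$ be the eigenvalues of $Y=A^{-1/2}\Sigma A^{-1/2}$. In an eigenbasis of $Y$, the diagonal entries of $\widetilde S$ lie in $[0,\beta]$ and sum to at most $2\beta$. Hence
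$$
\operatorname{tr}(S\Sigma)=\operatorname{tr}(\widetilde SY)\le\beta(\lambda_1+\lambda_2).
$$

The Cauchy–Schwarz inequality gives $z_s^T\Sigma^{-1}z_s\ge1/(u_s^T\Sigma u_s)$. Take the trace of the hypothesis against $\Sigma^{-1}$, and apply Jensen's inequality to the probability measure $(\operatorname{tr}N_s)\,d\mu$. With $x=\sqrt c/\sin\omega$, we obtain
$$
d\ \ge\ \sum_{j=1}^d\frac1{\lambda_j}+\frac c{\operatorname{tr}(S\Sigma)}\ \ge\ \sum_{j=1}^d\frac1{\lambda_j}+\frac{4x^2}{\lambda_1+\lambda_2}.
$$

Put $g=\sqrt{\lambda_1\lambda_2}$ and $\ell=(\lambda_1+\lambda_2)/(2g)\ge1$. Since $\Phi(x)=\min_{\ell\ge1}(\ell+x^2/\ell)$,
$$
\frac1{\lambda_1}+\frac1{\lambda_2}+\frac{4x^2}{\lambda_1+\lambda_2}=\frac2g\Big(\ell+\frac{x^2}\ell\Big)\ge\frac{2\Phi(x)}g.
$$
Using $1-1/t\le\ln t\le t-1$, we conclude that
$$
\sum_{j\ge3}\ln\lambda_j\ \ge\ \sum_{j\ge3}\Big(1-\frac1{\lambda_j}\Big)\ \ge\ 2\Big(\frac{\Phi(x)}g-1\Big)\ \ge\ 2\ln\frac{\Phi(x)}g,
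$$
where the sums are zero if $d=2$. Thus $\det Y=g^2\prod_{j\ge3}\lambda_j\ge\Phi(x)^2$. ∎
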